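# Vernier: Instance-Optimal Preference-Based Reinforcement Learning with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ying (2025) optimize a policy by comparing batches of $D$ trajectories under an unknown link function. Their guarantee stalls at a value resolution of $\widetilde O(D^{-1/2})$, however much feedback is collected. We characterize the error floor of all algorithms, separately for each reward function with finitely many outcomes. The floor is arithmetic: it measures how nearly the returns lie on an arithmetic progression without lying on it. For every reward we construct an indistinguishable twin at a distance given by an explicit Diophantine formula. An algorithm called Vernier attains the same formula, up to constants and a polylogarithmic factor in the batch size. Its leading query cost is, up to logarithms, what a known link already requires. As a consequence, the floor is eventually zero if and only if the return differences are commensurable, and it is $D^{-2k+o(1)}$ for almost every reward that is linear in $k\ge2$ integer features. Majority vote over fresh batches has resolution $\Omega(D^{-2})$ even under the Bradley–Terry model, so it is not an optimal use of the oracle.

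## 1 Introduction

In preference-based reinforcement learning (RL), an evaluator reports which of two behaviors is better. A link function $\sigma$ converts the difference in returns into the probability of each answer. When $\sigma$ is unknown, comparisons reveal the order of the returns but need not reveal their spacing. An agent that chooses between random outcomes needs the spacing, and the optimal policy can be unidentifiable (Wang, Liu and Jin, 2023).

**Batched Comparisons.** The Sign-SZPO algorithm of Zhang and Ying (2025) compares the average returns of two batches of $D$ trajectories and takes a majority vote. With $d$ policy parameters and returns in $[0,H]$, its bound on the gradient norm contains the term $\sqrt{d\,\varepsilon_D^*}$. Here $\varepsilon_D^*=\widetilde O(H/\sqrt D)$ is the value gap above which the vote is reliable. Evaluators cannot handle large batches, and the authors ask whether their use of the oracle is optimal (their Appendix D.4). We study the instance-wise form of this question:

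> *For a given reward function and batch size, how much error is unavoidable, and what property of the reward causes it?*

### 1.1 Our Contributions

Divide the range of the returns into equal steps of length $\lambda$, and let $\rho$ be the largest distance from a return to this grid. Let $\Phi_t(r)$ be the maximum of $\rho\lambda/t$ over grids with $\rho\le\lambda/t$. Among $L$-smooth links, and when the true link is a standard one such as the logistic, the error floor $\mathcal E_D$ satisfies
$$
\frac{L}{\sigma'(0)}\,\Phi_{8D}(r)\ \lesssim\ \mathcal E_D\ \lesssim\ \frac{L}{\sigma'(0)}\,\Phi_{D/M}(r)+\epsilon .
$$
The hidden constants are absolute, and $M$ is polylogarithmic in $1/\epsilon$. With $m$ outcomes one may instead take $\epsilon=0$ and $M=O(m\log m)$, and then $M=\Omega(m)$ is necessary. The formula has the following consequences.

| | Value resolution | Gradient norm |
|---|---|---|
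| Bound for Sign-SZPO | $\widetilde O(D^{-1/2})$ | $\widetilde O(\sqrt d\,D^{-1/4})$ |
| Floor for any fixed reward | $o(D^{-2})$ | $o(D^{-1})$ |
| Floor for almost every reward with $k\ge2$ features | $D^{-2k+o(1)}$ | $D^{-k+o(1)}$ |
| Floor for commensurable returns | $0$ for large $D$ | $0$ for large $D$ |

The results are instance-wise in the reward. The lower bounds on policy error are worst-case over the transitions and the policy class.

## 2 Preliminaries

For $v\in\mathbb R^m$, write $\|v\|=\max_i v_i-\min_i v_i$. A vector $c$ is *balanced* if its entries sum to zero. Its length is $|c|=\frac12\|c\|_1$, so that $|c\cdot v|\le|c|\,\|v\|$. We write $\mathbf e_i$ for the unit vectors and $\|v\|_{\mathbb T}$ for the $\ell_\infty$ distance from $v$ to the nearest integer vector. The letter $C$ denotes absolute constants.

**Episodic RL.** Each trajectory has an observable *outcome* $i\in[m]$, where $m\ge3$, and an unobserved return $r_i\in[0,H]$. The vector $r$ is nonconstant. An outcome can be a terminal state, a vector of event counts, or the trajectory itself. The value $V(\pi)$ is the expected return of policy $\pi$. For the upper bounds, the agent holds one trajectory of each outcome.

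**Policy Parameterization.** Policies are indexed by $\theta\in\mathbb R^d$. As in Zhang and Ying (2025), $\nabla_\theta V(\pi_\theta)$ is $L$-Lipschitz.

**Preference Feedback.** The agent submits two batches of $D$ observed trajectories, with repetition allowed. The first is preferred with probability $\sigma(c\cdot r/D)$, where $c$ is the difference of their outcome counts. Both batches can be padded with a common trajectory, so the *queries* are exactly the balanced $c\in\mathbb Z^m$ with $|c|\le D$.

Let $\Sigma(a,L)$ consist of the strictly increasing $\sigma:\mathbb R\to[0,1]$ with $\sigma(-y)=1-\sigma(y)$, $\sigma'(0)=a>0$, and $L$-Lipschitz derivative. These are Assumptions 1 and 2 of Zhang and Ying, imposed on the whole line. The agent knows $a,L,H$ but not $\sigma$. Put $\kappa=1+LH/a$.

**Error Measure.** Positive scaling and translation of $r$ do not change the RL problem, so we set
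$$
\operatorname{err}(\hat r,r)=\min_{s\ge0}\|r-s\hat r\| .
$$
The difference of two outcome distributions has length at most one. Hence, in any policy class, a maximizer of the expected value of $\hat r$ is at most $\operatorname{err}(\hat r,r)$ suboptimal.

## 3 Vernier: Reward Calibration from Batched Preference

Let $C_0\ge1$ be the absolute constant of Lemma 1. For a target accuracy $\epsilon\in(0,H]$, set
$$
\delta_0=\frac1{400\kappa},\qquad Q=\Big\lceil\frac{32H}{\epsilon}+1600\kappa\Big\rceil,\qquad M=1600\,C_0\min\{m\log m,\ \log^2(2Q)\},
$$
and let $\psi=M/(5D)$ and $n=\lfloor D/4\rfloor$. For a failure probability $\eta$, let $\eta'=\eta/(m+m\log_2Q)$.

The routine $\operatorname{Read}(c,\nu)$ repeats the query $c$ exactly $\lceil\log(2/\eta')/(2a^2\nu^2)\rceil$ times. It returns $(\bar o-\frac12)/a$, where $\bar o$ is the average answer. "Round" means rounding each coordinate to the nearest multiple of $1/Q$.

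**Algorithm 1 (Vernier).** *Input:* $\epsilon$, $\eta$, and a positive lower bound $R_0\le\|r\|$.

1. Let $j=\lfloor\delta_0D/(20\kappa)\rfloor$. For each $i$, set $r_i^0=\frac Dj\operatorname{Read}\big(j(\mathbf e_i-\mathbf e_1),\ j\delta_0R_0/(40D)\big)$.
2. Let the *anchors* $i_0,i_1$ minimize and maximize $r^0$. Set $W=\|r^0\|$, $\chi=LW/a$ and $\delta=\delta_0$. Round $(r^0-r^0_{i_0})/W$ to obtain $z$.
3. Find the least integer $q\ge1$ with $\|qz\|_{\mathbb T}\le\psi$. Let $p$ be the integer vector nearest to $qz$. Set $h=\psi/q$ and $u=\|z-p/q\|_\infty$.
4. If $4W\delta\le\epsilon$ or $40\chi hu>\delta$, **return** $\hat r=z$ and $\Delta=4W\delta$.
5. For an integer $J$, let $v$ be a shortest balanced integer vector with $v\cdot p\equiv J\pmod q$. Define $c(J)=v+\frac{J-v\cdot p}{q}(\mathbf e_{i_1}-\mathbf e_{i_0})$, so that $c(J)\cdot p=J$.
6. Set $\nu=W\delta/128$, $c^*=c(\lceil qD(h+\delta)\rceil)$ and $\hat A=D\operatorname{Read}(c^*,\nu)/(c^*\cdot z)$.
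7. For all non-anchors $i$ simultaneously, set $c^i=n(\mathbf e_i-\mathbf e_{i_0})-c(np_i)$ and update
$$z_i\leftarrow z_i+\frac1n\Big(\frac{D\operatorname{Read}(c^i,\nu)}{\hat A}-c^i\cdot z\Big).$$
8. Round $z$, halve $\delta$, and go to line 3.

The algorithm aborts if a step is undefined or a query is too long. Line 5 is a breadth-first search in $\mathbb Z_q$ with $q\le Q$, so the computation is polynomial in $m$ and $Q$.

**Designed Near-Ties.** The query $c^i$ weighs about $D/4$ copies of outcome $i$ against a counterweight with exactly the same grid value. Only the small offsets from the grid reach the link, and near zero the link is almost linear. Using many copies keeps the noise from being amplified.

**Calibration.** The query $c^*$ relates the offsets to the grid. The unknown curvature distorts this reading by a relative amount of order $\chi h$. Offsets of size $u$ are therefore measured up to $\chi hu$, and line 4 stops at that accuracy.

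## 4 Main Results

### 4.1 Definitions

Two instances $(r,\sigma)$ and $(\tilde r,\tilde\sigma)$ in $[0,H]^m\times\Sigma(a,L)$ are *twins* if every query has the same answer distribution in both. No agent can distinguish twins, in any MDP.

**Definition 1 (Error floor).** $\mathcal E_D(r,\sigma)=\inf_{\hat r}\sup\operatorname{err}(\hat r,\tilde r)$, where the supremum is over the twins of $(r,\sigma)$, including itself.

**Definition 2 (Resonance).** Let $j_0,j_1$ minimize and maximize $r$, and let $x=(r-r_{j_0})/\|r\|$. An integer $q\ge1$ is a *$t$-resonance* if $\|qx\|_{\mathbb T}\le1/t$. Define
$$
\Phi_t(r)=\|r\|^2\max\Big\{\frac{\|qx\|_{\mathbb T}}{q^2t}:\ q\text{ is a $t$-resonance}\Big\}.
$$

This is the quantity of Section 1.1, with $\lambda=\|r\|/q$ and $\rho=\lambda\|qx\|_{\mathbb T}$. Resonances exist by Dirichlet's approximation theorem. The maximum is attained because $q$ contributes at most $\|r\|^2/(qt)^2$.

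### 4.2 The Error Floor

**Theorem 1 (Lower bound).** *Fix any $r$ and any $\sigma\in\Sigma(a,L/2)$. Let $b=\sup\sigma'$, let $D\ge LH/b$, and put $\gamma=(L/b)\Phi_{8D}(r)$. Then $\mathcal E_D(r,\sigma)\ge2^{-12}\gamma$.*

*Moreover, there are a twin, a two-step MDP with known transitions, and a one-parameter policy class whose value is $L$-smooth under both rewards, with the following property. Every algorithm, with any number of episodes and queries, has expected suboptimality at least $2^{-12}\gamma$ on one of the two instances, and expected gradient norm at least $2^{-6}\sqrt{L\gamma}$ on one of them.*

For links that are steepest at zero, including the logistic and probit links, $b=a$.

**Theorem 2 (Upper bound).** *Let $\sigma\in\Sigma(a,L)$ and $D\ge8000\kappa(\kappa+M)$. With probability at least $1-\eta$, Vernier returns $(\hat r,\Delta)$ with*
$$
\operatorname{err}(\hat r,r)\le\Delta\le\max\Big\{\epsilon,\ \frac{CL}{a}\Phi_{D/M}(r)\Big\},
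$$
*after*
$$
O\Big(\frac m{a^2}\Big(\frac1{\epsilon^2}+\frac{\kappa^6}{R_0^2}\Big)\log\frac{m\log Q}{\eta}\Big)
$$
*queries. The same maximum bounds $\mathcal E_D(r,\sigma)$.*

Letting $\epsilon\to0$ and writing $M_m=1600\,C_0m\log m$, we obtain, for $\sigma\in\Sigma(a,L/2)$ and $D\ge8000\kappa(\kappa+M_m)$,
$$
2^{-12}\frac Lb\,\Phi_{8D}(r)\ \le\ \mathcal E_D(r,\sigma)\ \le\ \frac{CL}{a}\,\Phi_{D/M_m}(r). \tag{1}
$$

**Corollary 1 (Rates).** *Fix $r$ and $\sigma\in\Sigma(a,L/2)$, and let $D\to\infty$.*

1. *Always, $\mathcal E_D=o(D^{-2})$.*
2. *$\mathcal E_D=0$ for all large $D$ if and only if $x\in\mathbb Q^m$.*
3. *Let $\phi_1,\dots,\phi_m\in\mathbb Z^k$ affinely span $\mathbb R^k$, where $k\ge2$, and let $r_i=\mathrm{const}+\langle\phi_i,w\rangle$. Then $\mathcal E_D=D^{-2k+o(1)}$ for Lebesgue-almost every admissible $w$. The same holds whenever the coordinates of $w$ are algebraic and linearly independent over $\mathbb Q$.*

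**Insights.** The returns $(0,\frac12,1)$ are exactly identifiable at a finite batch size. The returns $(0,\sqrt2-1,1)$ have floor $D^{-4+o(1)}$. The returns $(0,\frac1{8D},1)$ have floor of order $D^{-2}$.

The hard rewards thus consist of a large integer-valued score plus a small secondary term, such as success plus a slight length penalty. An unknown link hides the exchange rate between the two. Each additional generic feature improves the exponent, because it lets batches form finer near-ties.

**Corollary 2 (Policy optimization).** *Suppose $\operatorname{err}(\hat r,r)\le\Delta$. Neither of the following uses further preference queries.*

1. *A maximizer of $\mathbb E_{\pi_\theta}[\hat r]$ is $\Delta$-optimal and has $\|\nabla_\theta V(\pi_\theta)\|_2\le\sqrt{2L\Delta}$.*
2. *In Sign-SZPO, replace the vote by a comparison of the averages of $\hat r$ over $N$ rollouts of each policy. With suitable step size and perturbation distance, a uniformly random one of $T$ iterates satisfies*
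$$
\mathbb E\|\nabla_\theta V(\pi_\theta)\|_2=\sqrt{Ld}\cdot O\Big(\sqrt{H/T}+\sqrt H\,N^{-1/4}+\sqrt\Delta\Big).
$$

Part 1 matches both policy bounds of Theorem 1. Part 2 is computationally efficient, and replaces $\varepsilon_D^*$ by $\Delta$ in the rate of Zhang and Ying.

### 4.3 Tightness and Comparison with Majority Vote

**Proposition 1 (Queries).** *Let the link be logistic and known, and let $\epsilon\le\|r\|/6$. Suppose an algorithm has error at most $\epsilon$ with probability at least $2/3$, both on $r$ and on every reward that differs from $r$ by $3\epsilon$ in one coordinate. Then it makes $\Omega(m/(a\epsilon)^2)$ queries on $r$ in expectation.*

**Proposition 2 (Batch-size factor).** *For all $D\ge m\ge4$ there is an $r$ such that $\Phi_t(r)=0$ for all $t\ge600D/(m-2)$, yet $\mathcal E_D(r,\sigma)>0$ for every $\sigma\in\Sigma(a,L/2)$.*

So the factor $M_m$ in (1) is optimal up to $O(\log m)$.

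**Proposition 3 (Majority vote).** *Fix a logistic link and an $r$ with at least three distinct values. For all large $D$, there are two outcome distributions whose values differ by $\Omega(D^{-2})$, although a comparison of i.i.d. batches from them is an exactly fair coin.*

In the bandit whose actions are the outcomes, this gives $\varepsilon_D^*=\Omega(D^{-2})$. By Corollary 1, majority vote misses the floor by an unbounded factor for every such reward, and by $D^{2k-2-o(1)}$ for generic rewards.

**Proof Roadmap and Technical Challenges.** A resonance forces all batch differences into narrow, evenly spaced clusters. Theorem 1 shrinks the spacing and hides the change by bending the link between the clusters.

Theorem 2 must show that there is no other obstruction. The main step uses the minimality of $q$ in line 3. It implies that no nontrivial character of $\mathbb Z_q$ is nearly trivial on all the $p_i$, and this forces every residue to be a short combination of the $p_i$. The counterweights therefore contain few non-anchor trajectories, so the update is diagonally dominant and halves the error. If the algorithm stops early, it has found a resonance of the true reward.

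## 5 Conclusion

The cost of an unknown link is governed by simultaneous Diophantine approximation of the returns. For most rewards it is far below the resolution of majority vote.

Our upper bound requires finitely many outcomes, reusable trajectories and $D\ge C\kappa(\kappa+M)$, with constants that we have not optimized. In an infinite MDP it applies to any finite pool of trajectories. A characterization for very small batches remains open.

## Appendix A. Related Works

**Unknown Links in RL.** Wang, Liu and Jin (2023) show that two candidate links can leave the optimal policy undetermined when single trajectories are compared. Theorem 1 makes this obstruction quantitative for batches and for every reward. Zhang, Wei and Ying (2024) use batches of size quadratic in the inverse value gap. Zhang and Ying (2025), and the federated extension of Wang, Zhang and Ying (2026), have the corresponding resolution $\widetilde O(H/\sqrt D)$.

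El Bakkali et al. (2026) assume that comparisons are biased toward the better point, so no floor arises. Kallus (2025) assumes identifiability and verifies it when reward differences fill an interval. To our knowledge, no earlier work characterizes the floor of a given reward.

**Measurement and Discrete Choice.** Debreu (1958) obtains cardinal utility from choice probabilities on rich domains. Measuring an object against repeated copies of a unit is the method of standard sequences (Krantz et al., 1971). The loss of point identification under discrete regressors is well known in econometrics (Manski, 1988; Komarova, 2013).

**Arithmetic Tools.** Frank and Tardos (1987) split a vector into an integer part and a small remainder in order to preserve the signs of short integer combinations. Our twin starts from the same kind of splitting, but must preserve all probabilities through a smooth link. The integer in line 3 is a version of the least common denominator of Rudelson and Vershynin (2008). Lemma 1 uses standard growth and Fourier arguments (see Tao and Vu, 2006) and Banaszczyk's transference theorem.

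## Appendix B. Proof of Theorem 1

### B.1 Construction of the Twin

We may assume $\gamma>0$. Let $q$ attain $\Phi_{8D}(r)$, and put $\lambda=\|r\|/q$ and $\rho=\lambda\|qx\|_{\mathbb T}$. Let $p\in\{0,\dots,q\}^m$ be nearest to $qx$. Then
$$
r=r_{j_0}\mathbf 1+\lambda p+f,\qquad \|f\|_\infty=\rho,\qquad f_{j_0}=f_{j_1}=0 .
$$
In this appendix set $h=\lambda/D$, $\beta=Lh/(256b)$ and $\tilde h=(1-\beta)h$. The hypotheses give
$$
\beta\le1/256,\qquad 2\rho\le h/4\le\tilde h/3,\qquad \beta\rho=\gamma/32 .
$$
Define $\tilde r=r-\beta\lambda p$. If $p_i=0$ then $\tilde r_i=r_i$. Otherwise $r_i\ge\tilde r_i\ge r_{j_0}+(1-\beta)\lambda-\rho\ge0$. Thus $\tilde r\in[0,H]^m$.

Let $S$ be the following $C^1$ staircase. For each integer $J$, it equals $J$ on $[J-\frac13,J+\frac13]$, and its second derivative is $36$ on $(J+\frac13,J+\frac12)$ and $-36$ on $(J+\frac12,J+\frac23)$. Then $S$ is odd and $0\le S'\le6$. Put
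$$
g(y)=y+\beta h\,S(y/\tilde h),\qquad \tilde\sigma=\sigma\circ g .
$$
The map $g$ is odd, $g'(0)=1$, $1\le g'\le1.2$, and $g'$ is $(64\beta/h)$-Lipschitz. So $\tilde\sigma'$ has Lipschitz constant at most $1.44\,(L/2)+64b\beta/h\le L$, and $\tilde\sigma\in\Sigma(a,L)$.

For a query $c$, let $J=c\cdot p$ and $y=c\cdot f/D$. Since $|y|\le2\rho\le\tilde h/3$,
$$
g(c\cdot\tilde r/D)=g(\tilde hJ+y)=hJ+y=c\cdot r/D .
$$
Hence $(\tilde r,\tilde\sigma)$ is a twin of $(r,\sigma)$.

### B.2 Construction of the MDP

Choose $i$ with $|f_i|=\rho$, and define
$$
\zeta=\operatorname{sign}(f_i)\Big(\mathbf e_i-\frac{p_i}q\mathbf e_{j_1}-\Big(1-\frac{p_i}q\Big)\mathbf e_{j_0}\Big),\qquad 
\xi=\frac{\rho}{\|r\|}(\mathbf e_{j_1}-\mathbf e_{j_0}).
$$
Both are balanced and have length at most one. They satisfy $\zeta\cdot r=\zeta\cdot\tilde r=\xi\cdot r=\rho$ and $\xi\cdot\tilde r=(1-\beta)\rho$. Therefore $\zeta_1=\frac12(\xi-(1-\beta)\zeta)$ and $\zeta_2=\frac12(\zeta-\xi)$ satisfy
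$$
\zeta_1\cdot r=\zeta_2\cdot\tilde r=\beta\rho/2,\qquad \zeta_1\cdot\tilde r=\zeta_2\cdot r=0 .
$$
Since $\|\zeta_1\|_1+\|\zeta_2\|_1\le4$, there is a distribution $P$ on $[m]$ such that $P\pm\zeta_1/8$ and $P\pm\zeta_2/8$ are all distributions. Give the initial state four actions with these outcome laws.

Let $B=\beta\rho/32=2^{-10}\gamma$ and $\omega=\sqrt{L/B}$. The policy $\pi_\theta$ plays the four actions with probabilities $(1\pm\cos\omega\theta)/4$ and $(1\pm\sin\omega\theta)/4$. Its two values are
$$
V(\pi_\theta)=P\cdot r+B\cos\omega\theta,\qquad \tilde V(\pi_\theta)=P\cdot\tilde r+B\sin\omega\theta ,
$$
and both are $L$-smooth. At every $\theta$, the two suboptimalities sum to at least $(2-\sqrt2)B\ge B/2$. The two gradient norms sum to at least $B\omega=\sqrt{LB}$.

An algorithm's output has the same law under both twins, which proves the policy bounds. Finally, given any $\hat r$, choose $\theta$ to maximize $\mathbb E_{\pi_\theta}[\hat r]$. Its suboptimality under each twin is at most the corresponding error of $\hat r$. Thus $\mathcal E_D\ge B/4$. ∎

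## Appendix C. Proof of Theorem 2

### C.1 Fundamental Lemmas

**Lemma 1 (Short representations).** *Let $q\ge1$, let $0<\vartheta\le1$, and let $p\in\mathbb Z^m$ have $p_{i_0}=0$. Suppose $\|jp/q\|_{\mathbb T}\ge\vartheta$ for $1\le j<q$. Then every residue modulo $q$ equals $v\cdot p$ for a balanced integer vector $v$ with*
$$
|v|\le C_0\min\{m\log m,\ \log^2(2q)\}/\vartheta .
$$

**Proof.** Let $B_s=\{v\cdot p\bmod q:\ v\in\mathbb Z^m\text{ balanced},\ |v|\le s\}$, so that $B_s+B_{s'}\subseteq B_{s+s'}$. Put $s=\lceil1/\vartheta\rceil$ and $K=\lceil\log_2(2q)\rceil$. Since $(5/4)^{4K}>q$, some $0\le l<4K$ has $|B_{(l+1)s}|\le\frac54|B_{ls}|$. Let $U=B_{ls}$.

Fix $j\not\equiv0$. Some $i$ has $\|jp_i/q\|_{\mathbb T}\ge\vartheta$, so some $y\in\{p_i,2p_i,\dots,sp_i\}\subseteq B_s$ has $\|jy/q\|_{\mathbb T}\ge1/4$. Both $U$ and $U+y$ lie in $B_{(l+1)s}$. Hence
$$
\sqrt2\,|\widehat{1_U}(j)|\le|1-e^{2\pi\mathrm ijy/q}|\,|\widehat{1_U}(j)|\le|U\triangle(U+y)|\le|U|/2 .
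$$
Every nontrivial Fourier coefficient of the uniform law on $U$ thus has modulus at most $1/2$. By Fourier inversion, its $K$-fold convolution is everywhere at least $(1-q2^{-K})/q>0$. So $B_{4K^2s}=\mathbb Z_q$, which gives the bound involving $q$.

For the other bound we use Banaszczyk (1996): for every full-rank lattice in $\mathbb R^m$, its $\ell_1$ covering radius times the least $\ell_\infty$ norm of a nonzero dual vector is $O(m\log m)$.

Take $\Lambda=\{v\in\mathbb Z^m:v\cdot p\equiv0 \pmod q\}$. Its dual is $\mathbb Z^m+\mathbb Zp/q$, whose nonzero vectors have $\ell_\infty$ norm at least $\vartheta$. The hypothesis also shows that the $p_i$ generate $\mathbb Z_q$. Represent the residue by any $v\in\mathbb Z^m$ and subtract the nearest point of $\Lambda$. The result has $\ell_1$ norm $O(m\log m)/\vartheta$. Adjusting coordinate $i_0$ balances it without changing $v\cdot p$. ∎

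For a pair $(i_0,i_1)$ with $r_{i_1}>r_{i_0}$, let $z^\star=(r-r_{i_0})/(r_{i_1}-r_{i_0})$. The *defect* of $p\in\mathbb Z^m$ for this pair is the vector $E=(p_{i_1}-p_{i_0})z^\star-(p-p_{i_0})$.

**Lemma 2 (Change of anchors).** *If $z^\star\in[-\frac12,\frac32]^m$ and $E'$ is the defect of $p$ for another pair, then $\|E\|_\infty\le3\|E'\|_\infty$.*

**Proof.** The vector $\zeta=\mathbf e_i-z_i^\star\mathbf e_{i_1}-(1-z_i^\star)\mathbf e_{i_0}$ is balanced, has length at most $3/2$, and is orthogonal to $r$. Thus $E_i=-\zeta\cdot p=\zeta\cdot E'$, and $\|E'\|\le2\|E'\|_\infty$. ∎

### C.2 Proof of the Error and Query Bounds

By Hoeffding's inequality and Taylor's theorem, each reading $y=\operatorname{Read}(c,\nu)$ satisfies
$$
\Big|y-\frac{c\cdot r}D\Big|\le\frac L{2a}\Big(\frac{c\cdot r}D\Big)^2+\nu \tag{2}
$$
with conditional probability at least $1-\eta'$. We argue deterministically while (2) holds. At most $m+m\log_2Q$ readings then occur, as shown below, so a union bound gives the claimed probability.

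**Initialization.** The assumption on $D$ gives $j\ge1$ in line 1. By (2),
$$
|r_i^0-(r_i-r_1)|\le\frac{\kappa j}{2D}\|r\|+\frac{\delta_0R_0}{40}\le\frac{\delta_0\|r\|}{20}=:\tau .
$$
Let $A=r_{i_1}-r_{i_0}$ and $z^\star=(r-r_{i_0})/A$. Both $A$ and $\|r\|$ are within $2\tau$ of $W$, so the three numbers agree within a factor $1.01$.

Before rounding, $z\in[0,1]^m$ and $\|z-z^\star\|_\infty\le4\tau/A\le\delta_0/4$. Rounding adds at most $\delta_0/8$. Thus $z^\star\in[-\delta_0,1+\delta_0]^m$, and the first round starts with the invariant
$$
\|z-z^\star\|_\infty\le\delta,\qquad z_{i_0}=0,\qquad z_{i_1}=1,\qquad Qz\in\mathbb Z^m . \tag{3}
$$

Write $\ell=h+\delta$. We have $\psi\le\delta_0$ and $\chi\le2\kappa$. So whenever (3) holds, line 3 produces $q\le Q$, $p_{i_0}=0$, $p_{i_1}=q$, and
$$
p/q\in[-\tfrac12,\tfrac32]^m,\qquad u\le h,\qquad \chi\ell\le\tfrac1{100}. \tag{4}
$$

**Lemma 3 (Contraction).** *If (3) holds and line 4 does not return, then lines 5–8 are well defined, use legal queries, and restore (3) with $\delta/2$ in place of $\delta$.*

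The proof is in Section C.3. Given the lemma, the output satisfies $\operatorname{err}(\hat r,r)\le A\|z-z^\star\|\le2A\delta\le\Delta$.

**Early Stopping Certifies a Resonance.** Suppose $\Delta>\epsilon$, so that $40\chi hu>\delta$. By (4), $u>2.5\delta$. The defect $E=qz^\star-p$ therefore has norm between $0.6qu$ and $1.4qu$.

Let $E'$ be the defect of $p$ for the true extremes $(j_0,j_1)$, and let $q'=p_{j_1}-p_{j_0}$. Applying Lemma 2 in both directions gives
$$
qu/5\le\|E'\|_\infty\le5qu\le5\psi<1/2 .
$$
So $\|q'x\|_{\mathbb T}=\|E'\|_\infty$. By (4), $q'\le2q$. Also $q'\ge1$, because $q'(x_{i_1}-x_{i_0})=q+E'_{i_1}-E'_{i_0}>0$. Hence $q'$ is a $t$-resonance for $t=1/(5\psi)=D/M$, and
$$
\Phi_{D/M}(r)\ge\|r\|^2\cdot\frac{qu}5\cdot\frac{5\psi}{4q^2}=\frac{\|r\|^2hu}4 .
$$
It follows that
$$
\Delta=4W\delta\le160\frac LaW^2hu\le\frac{CL}a\Phi_{D/M}(r).
$$

**Query Count.** A round that passes line 4 has $\delta>\epsilon/(4W)\ge4/Q$. So there are at most $\log_2Q$ such rounds, each with fewer than $m$ readings. Their tolerances $\nu$ halve from round to round and stay above $\epsilon/512$. The $m$ initial readings have $\nu=\Omega(R_0/\kappa^3)$.

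The ceilings in $\operatorname{Read}$ cost only a constant factor. Indeed, $\frac12\ge\sigma(H/\kappa)-\frac12\ge aH/(2\kappa)$, and every tolerance is at most $H/\kappa\le1/a$. Summing the geometric series gives the query bound.

**The Bound on $\mathcal E_D$.** Run the algorithm with the exact readings $(\sigma(c\cdot r/D)-\frac12)/a$ and fixed tie-breaking. The run is then identical for all twins, and (2) holds for each of them with $\nu=0$. So a single output $(\hat r,\Delta)$ has $\operatorname{err}(\hat r,\tilde r)\le\Delta$ for every twin, while $\Delta$ obeys the bound proved for $r$. ∎

### C.3 Proof of Lemma 3

**The Queries Are Legal.** For $1\le j\le q/2$, the minimality of $q$ gives
$$
\|jp/q\|_{\mathbb T}\ge\|jz\|_{\mathbb T}-j\psi/q\ge\psi/2 .
$$
Replacing $j$ by $q-j$ covers all nonzero residues. By Lemma 1, the vector $v$ in line 5 exists and has $|v|\le D/160$.

Since $\|p\|\le2q$, we get $|c(J)|\le|J|/q+3D/160$. Thus $|c^i|\le\frac52n+3D/160\le D$ and $|c^*|\le D\ell+1+3D/160\le D$.

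Note that $D/5\le n\le D/4$. For every $f$ that vanishes at both anchors,
$$
|c(J)\cdot f|=|v\cdot f|\le\frac D{80}\|f\|_\infty,\qquad |c^i\cdot f-nf_i|\le\frac n{16}\|f\|_\infty . \tag{5}
$$
This applies to the difference of any two of $z$, $z^\star$ and $p/q$. Dividing (2) by $A$ shows that each reading $y$ of a query $c$ in this round obeys
$$
\Big|\frac yA-\frac{c\cdot z^\star}D\Big|\le\chi\Big(\frac{c\cdot z^\star}D\Big)^2+\frac\delta{64}. \tag{6}
$$

**The Scale.** We have $c^*\cdot p/(qD)\in[\ell,\ell+1/(qD)]$ and $1/(qD)\le h/160$. By (5),
$$
\frac{c^*\cdot z}D\ge\frac{79}{80}\ell,\qquad \frac{|c^*\cdot(z-z^\star)|}D\le\frac\delta{80},\qquad \frac{|c^*\cdot z^\star|}D\le1.02\,\ell .
$$
Together with (6) and (4), this yields
$$
\Big|\frac{\hat A}A-1\Big|\le\frac{80}{79\ell}\Big(\frac\delta{80}+\frac\delta{64}+1.05\chi\ell^2\Big)\le\frac\delta{32\ell}+2\chi\ell\le\frac1{10}. \tag{7}
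$$

**The Update.** Let $y_i$ be the reading of $c^i$, and let $s_i=c^i\cdot z^\star/D$. Since $c^i\cdot p=0$, applying (5) to $z^\star-p/q$ gives $\frac Dn|s_i|\le\frac{17}{16}(u+\delta)$. In particular $|s_i|\le\ell$.

With $f=z-z^\star$, the updated coordinate $z_i^+$ satisfies
$$
z_i^+-z_i^\star=\Big(f_i-\frac{c^i\cdot f}n\Big)+\frac Dn\Big(\frac{y_i}{\hat A}-s_i\Big).
$$
By (5), the first term has modulus at most $\delta/16$. For the second, write
$$
\frac{y_i}{\hat A}-s_i=\frac A{\hat A}\Big[\Big(\frac{y_i}A-s_i\Big)+s_i\Big(1-\frac{\hat A}A\Big)\Big].
$$
By (6), (7) and $u+\delta\le\ell$, the second term has modulus at most
$$
\frac{10}9\Big[\frac{17}{16}(u+\delta)\Big(3\chi\ell+\frac\delta{32\ell}\Big)+\frac{5\delta}{64}\Big]\le4\chi\ell(u+\delta)+\frac\delta8 .
$$
Now $\ell(u+\delta)\le hu+2\ell\delta$, and $\chi hu\le\delta/40$ because line 4 did not return. Therefore
$$
|z_i^+-z_i^\star|\le\Big(\frac1{16}+\frac18+\frac1{10}+\frac8{100}\Big)\delta\le\frac38\delta .
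$$
Since $\delta>\epsilon/(4W)\ge4/Q$, rounding adds at most $\delta/8$. ∎

## Appendix D. Proofs of the Corollaries

### D.1 Proof of Corollary 1

By (1), it suffices to prove each claim for $\Phi_t$ as $t\to\infty$.

(1) Fix $K$. For large $t$, every $q\le K$ either has $\|qx\|_{\mathbb T}=0$ or is not a resonance. Then $\Phi_t\le\|r\|^2/(Kt)^2$, and $K$ is arbitrary.

(2) If $q_0x\in\mathbb Z^m$ for an integer $q_0\ge1$, every nonzero value of $\|qx\|_{\mathbb T}$ is at least $1/q_0$. So $\Phi_t=0$ for $t>q_0$. If $x\notin\mathbb Q^m$, every resonance contributes a positive amount.

(3) Extend $\phi_{j_1}-\phi_{j_0}$ to a basis of $\mathbb Q^k$ using $k-1$ of the vectors $\phi_i-\phi_{j_0}$. Let $\alpha\in\mathbb R^{k-1}$ list the corresponding $x_i$. Every coordinate of $x$ is a rational combination of $1$ and the entries of $\alpha$. So there is an integer $K$, depending only on the features, with
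$$
\|q\alpha\|_{\mathbb T}\le\|qx\|_{\mathbb T},\qquad \|Kqx\|_{\mathbb T}=O(\|q\alpha\|_{\mathbb T}). \tag{8}
$$
In both stated cases, for every $\xi>0$ there is $c_\xi>0$ such that
$$
\|q\alpha\|_{\mathbb T}\ge c_\xi\,q^{-1/(k-1)-\xi}\qquad\text{for all }q\ge1 . \tag{9}
$$
For almost every $\alpha$, this follows from the Borel–Cantelli lemma. It transfers to almost every $w$: for each of the finitely many choices of indices, $w\mapsto\alpha$ is a linear isomorphism followed by division by one coordinate. For algebraic $\alpha$ with $1,\alpha_1,\dots,\alpha_{k-1}$ independent over $\mathbb Q$, statement (9) is the theorem of Schmidt (1970).

By (8) and (9), every $t$-resonance has $q\ge t^{k-1-o(1)}$. Hence $\Phi_t\le t^{-2k+o(1)}$.

Conversely, Dirichlet's theorem and (8) provide a $t$-resonance $q=O(t^{k-1})$. By (9), it has $\|qx\|_{\mathbb T}\ge t^{-1-o(1)}$. Hence $\Phi_t\ge t^{-2k-o(1)}$. ∎

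### D.2 Proof of Corollary 2

(1) The suboptimality bound was noted in Section 2. A gradient step with step size $1/L$ gains at least $\|\nabla V\|_2^2/(2L)$, and this gain cannot exceed $\Delta$.

(2) We follow the drift argument of Zhang and Ying (2025). The update is $\theta^+=\theta+\alpha Sv$, where $v\sim\mathcal N(0,I_d)$. The sign $S$ compares the sample averages of $\hat r$ at $\theta+\mu v$ and at $\theta$.

Choose $s\ge0$ with $\|r-s\hat r\|\le\Delta$. Let $Y$ be $s/\mu$ times the difference of the two averages, and let $G=\langle\nabla V(\pi_\theta),v\rangle$. Since $SY=|Y|$, we have $SG\ge|G|-2|Y-G|$. Smoothness and the variance bound for sample means give
$$
\mathbb E|Y-G|\le\frac{\mu Ld}2+\frac{\Delta+H/\sqrt N}\mu .
$$
The expected gain in one iteration is therefore at least
$$
\alpha\Big(\sqrt{2/\pi}\,\|\nabla V(\pi_\theta)\|_2-\mu Ld-\frac{2(\Delta+H/\sqrt N)}\mu\Big)-\frac{\alpha^2Ld}2 .
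$$
The total gain is at most $H$. Sum over the iterations with $\alpha^2=H/(LdT)$ and $\mu^2=(\Delta+H/\sqrt N)/(Ld)$. ∎

## Appendix E. Proofs of the Propositions

**Lemma 4.** *Let $r'$ be obtained from $r$ by moving one coordinate $i\notin\{j_0,j_1\}$ a distance $2s$ within $[r_{j_0},r_{j_1}]$. Then every $\hat r$ has error at least $s$ for $r$ or for $r'$.*

**Proof.** Let $\zeta$ be $\mathbf e_i$ minus the mixture of $\mathbf e_{j_0}$ and $\mathbf e_{j_1}$ whose return is $(r_i+r_i')/2$. Then $|\zeta|=1$ and $\zeta\cdot r=-\zeta\cdot r'=\pm s$. If both errors were below $s$, the number $\zeta\cdot\hat r$ would have both signs. ∎

### E.1 Proof of Proposition 1

We use the standard change-of-measure argument. For each $i\notin\{j_0,j_1\}$, move $r_i$ by $3\epsilon$ toward the farther extreme. By Lemma 4, the algorithm distinguishes $r$ from each of these $m-2$ alternatives with probability at least $2/3$. Each of the corresponding KL divergences between transcripts is therefore $\Omega(1)$.

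The link is $\sigma(y)=1/(1+e^{-4ay})$. Bernoulli laws whose log-odds differ by $s$ have divergence at most $s^2/8$. So a query $c$ contributes at most $18a^2\epsilon^2c_i^2/D^2$ to the $i$-th divergence. Since $\sum_ic_i^2\le2D^2$, the divergences sum to at most $36a^2\epsilon^2$ times the expected number of queries. ∎

### E.2 Proof of Proposition 2

Let $k=m-2$ and $B=30D/k$. At most $2^k\binom{4D+k}k\le B^k$ vectors $v\in\mathbb Z^k$ have $\|v\|_1\le4D$. Choose a prime $q\in[3B^k,7B^k]$, and draw $p$ uniformly from $\{0,\dots,q-1\}^k$. Consider two bad events:

- Some such $v\ne0$ has $v\cdot p\equiv0\pmod q$. This has probability at most $1/3$.
- Some $j\not\equiv0$ has $\|jp/q\|_{\mathbb T}\le1/(20B)$. This has probability at most $q\,(\frac1{10B}+\frac1q)^k\le7\cdot5^{-k}<1/3$.

Fix a $p$ that avoids both, and let $r=H\cdot(0,1,p/q)$. For $t\ge20B$, all resonances are multiples of $q$, so $\Phi_t(r)=0$.

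Since the first event fails, distinct queries have distinct values $c\cdot r/D$, and $0<r_3<H$. Choose a smooth even bump $\varphi$ that equals one near zero and whose translates by these values have disjoint supports. For small $s>0$, put
$$
\tilde r=r+s\mathbf e_3,\qquad g(y)=y-s\sum_{\text{queries }c}\frac{c_3}D\,\varphi\Big(y-\frac{c\cdot r}D\Big).
$$
Then $g$ is odd, $g'(0)=1$, and $g(c\cdot\tilde r/D)=c\cdot r/D$ for every query. As $s\to0$, $g$ tends to the identity in $C^2$, so $\sigma\circ g\in\Sigma(a,L)$ for small $s$. Thus $(\tilde r,\sigma\circ g)$ is a twin, and Lemma 4 gives $\mathcal E_D\ge s/2$. ∎

### E.3 Proof of Proposition 3

Take three returns $y_1<y_2<y_3$. Let $P_0$ be a law with full support on them and mean $\mu\ne(y_1+y_2+y_3)/3$.

The second divided difference at these points annihilates $1$ and $y$, and maps $(y-\mu)^3$ to $y_1+y_2+y_3-3\mu\ne0$. Adding a small multiple of its coefficients to $P_0$ gives a fully supported law $P_1$ with the same mean. With the right choice of sign, its third central moment is larger by some $\tau>0$.

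Raise the mean of $P_1$ by $s/D^2$ by moving mass from $y_1$ to $y_3$. Let $Z$ be the average of a batch from this law minus the average of an independent batch from $P_0$. Uniformly for bounded $s$,
$$
\mathbb EZ=\frac s{D^2},\qquad \mathbb EZ^3=\frac\tau{D^2}+O(D^{-3}),\qquad \mathbb E|Z|^5=O(D^{-5/2}).
$$
The logistic link satisfies $\sigma(y)-\frac12=ay-\frac43a^3y^3+O(|y|^5)$. Hence
$$
\mathbb E\,\sigma(Z)-\frac12=\frac{a\,(s-\frac43a^2\tau)}{D^2}+O(D^{-5/2}).
$$
For large $D$, this is negative at $s=a^2\tau$ and positive at $s=2a^2\tau$. By continuity it vanishes at some $s$ in between, where the value gap is at least $a^2\tau/D^2$. ∎
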